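# An Evans function for breathers on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an Evans function for exponentially localized, time-periodic pulses of second-order semilinear systems on the real line with a diagonal leading coefficient. The systems may be dissipative or dispersive. The Evans functions of the truncations to $2N+1$ temporal harmonics converge after multiplication by $e^{\beta\sqrt N}$, for an explicit constant $\beta$. The limit is analytic outside the essential spectral radius of the monodromy operator, and its zeros there are the Floquet multipliers, counted with algebraic multiplicity. We show that these multipliers are finite in number. For dissipative systems the limit equals the perturbation determinant of the monodromy operator. For pulses that are analytic in time, we approximate it, up to a zero-free factor, by a quotient of two matrix determinants. The contribution of the harmonic truncation to the error is exponentially small. Finally, we evaluate the Evans function in closed form for all time-periodic bound states of solitons of the focusing nonlinear Schrödinger equation that are at rest and have distinct amplitudes.

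## 1. Introduction

The Evans function [1, 5] reduces the spectral stability of a stationary pulse to the location of the zeros of an analytic function. Generalizing a formula of Jost and Pais [14], Gesztesy, Latushkin and Makarov [9] identified it with the Fredholm determinant of a Birman–Schwinger operator. Gallo, Zweck and Latushkin [6] extended Bornemann's quadrature method [3] to such determinants, and in [7] they applied it to stationary Ginzburg–Landau pulses. Both papers are motivated by breathers, that is, by pulses that are periodic in time. They regard an Evans function as unavailable in that case, and propose Fredholm determinants as a way to determine Floquet stability.

Several earlier works bear on this problem. Sandstede and Scheel [22] characterized the spectra of time-periodic parabolic waves by exponential dichotomies. This approach underlies the local reductions in [23] and the stability theory of [2]. The essential spectrum of Ginzburg–Landau breathers was found in [28]. Latushkin and Pogan [19] studied an infinite-dimensional Evans function, with the limitations for breathers that are discussed in [7].

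Two works are particularly close to ours. For stationary waves in a cylinder, Gesztesy, Latushkin and Zumbrun [10] proved that Galerkin Evans functions converge, after renormalization, to a 2-modified determinant. Korotyaev [18] studied the 2-modified determinant for time-periodic Schrödinger operators on a lattice, and noted the greater difficulty of the continuum. Both rely on a Hilbert–Schmidt property that fails for Schrödinger breathers on the line (Remark 3.4).

In this paper we construct, approximate and evaluate an Evans function for breathers. Linearization about a $T$-periodic pulse gives a system

$$
\partial_t\mathbf p=\mathcal L_\infty\mathbf p+\mathbf M(t,x)\mathbf p,\qquad \mathcal L_\infty=\mathbf B\partial_x^2+c\,\partial_x+\mathbf A. \tag{1.1}
$$

We assume that $\mathbf B$ is diagonal, with nonzero entries in the closed right half-plane, and that $\mathbf M$ is $C^2$ and exponentially localized. This covers reaction–diffusion systems, the complex Ginzburg–Landau equation, and nonlinear Schrödinger equations with or without damping and driving. Fronts are not covered.

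Let $E_N$ be the Evans function of the ordinary differential system obtained by retaining the harmonics $|n|\le N$. Our first main result, Theorem 4.1, is that

$$
E(\lambda)=\lim_{N\to\infty}e^{\beta\sqrt N}E_N(\lambda),\qquad 
\beta=\frac1{\sqrt{\pi T}}\int_0^T\!\!\int_{\mathbb R}\operatorname{tr}\big(\mathbf B^{-1/2}\mathbf M\big)\,dx\,dt, \tag{1.2}
$$

exists whenever $\mu=e^{\lambda T}$ lies outside the essential spectral radius of the monodromy operator $\mathcal U$. The limit depends only on $\mu$, and it counts the Floquet multipliers with their algebraic multiplicities. In the dissipative case it equals $\det[(\mu-\mathcal U_\infty)^{-1}(\mu-\mathcal U)]$, where $\mathcal U_\infty=e^{T\mathcal L_\infty}$. This is a Jost–Pais formula for time-periodic waves. In the dispersive case, $E$ is the limit of these determinants as the dissipation vanishes. Theorem 5.1 shows that $E$ has only finitely many zeros in $\mu$. In particular, an exponentially localized breather of a Hamiltonian Schrödinger equation on zero background has only finitely many unstable multipliers.

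Our second main result, Theorem 6.1, is an error estimate for a fully discrete approximation when $\mathbf M$ is analytic in time. Its constant is independent of the size of the matrices.

Our third main result, Theorem 7.1, concerns the focusing nonlinear Schrödinger equation. For a breather formed from solitons at rest with distinct amplitudes $\eta_1,\dots,\eta_d$, we prove that

$$
E=\exp\Big(-4\sum_{m=1}^\infty\frac{\mu^{-m}}m\sum_{j=1}^d\operatorname{Re}\operatorname{erf}\big(\eta_j\sqrt{imT/2}\big)\Big),\qquad |\mu|>1. \tag{1.3}
$$

The stability of these multi-solitons is known [15]. The new information is the function itself, including its values on the essential spectrum. These values show that, under small perturbations of Ginzburg–Landau type, multipliers outside the essential spectral radius can appear only near $\mu=1$ and near the two band edges (Corollary 7.4). This extends to breathers a localization result of Kapitula and Sandstede [16] for the single soliton.

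In section 2 we collect facts about regularized determinants. In section 3 we define the Birman–Schwinger operator, and in section 4 we construct $E$. Sections 5 and 6 contain the finiteness theorem and the error estimate. Section 7 treats the Schrödinger breathers. Calligraphic letters denote operators and bold letters denote matrices and vectors. We write $\omega=2\pi/T$ and $\langle z\rangle=1+|z|$, and all square roots are principal unless stated otherwise.

## 2. Schatten classes and regularized determinants

We write $\mathcal B_p$ for the Schatten classes, $\|\cdot\|_p$ for their norms, and $\det_p$ for the regularized determinants, with $\det=\det_1$. The following facts are standard.

**Proposition 2.1** ([4, Section XI.9], [25, Chapter 9], [21, Theorem XIII.13]).

1. The function $\det_p(\mathcal I+\mathcal K)$ is Lipschitz on bounded subsets of $\mathcal B_p$ and analytic along analytic families. It vanishes exactly when $\mathcal I+\mathcal K$ is not invertible. If $\mathcal K\in\mathcal B_1$, then
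$$
\det(\mathcal I+\mathcal K)={\det}_2(\mathcal I+\mathcal K)e^{\operatorname{Tr}\mathcal K}={\det}_3(\mathcal I+\mathcal K)e^{\operatorname{Tr}\mathcal K-\frac12\operatorname{Tr}\mathcal K^2}. \tag{2.1}
$$
2. The operator $\mathcal A(\mathcal K)=\det_3(\mathcal I+\mathcal K)(\mathcal I+\mathcal K)^{-1}$ extends to all of $\mathcal B_3$ and is bounded on bounded sets. Along a $C^1$ family, the derivative of $\det_3(\mathcal I+\mathcal K)$ is $\operatorname{Tr}(\mathcal A(\mathcal K)\mathcal K^2\mathcal K')$.
3. Let $\mathcal K(\zeta)$ be a meromorphic family of compact operators on a disc, whose principal parts have finite rank. If $\mathcal I+\mathcal K(\zeta)$ is invertible at one point, then the points where it is not invertible do not accumulate in the disc.

For $\mathcal K\in\mathcal B_3$ and $\mathcal F$ of finite rank, we define

$$
{\det}_*(\mathcal K,\mathcal F)={\det}_3(\mathcal I+\mathcal K+\mathcal F)\exp\big(\operatorname{Tr}\mathcal F-\operatorname{Tr}\mathcal K\mathcal F-\tfrac12\operatorname{Tr}\mathcal F^2\big).
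$$

This is bounded when $\|\mathcal K\|_3$ and $\|\mathcal F\|_1$ are bounded.

**Lemma 2.2.** *If $\mathcal F_1$ has rank at most one, then $\det_*(\mathcal K,\mathcal F+\epsilon\mathcal F_1)$ is an affine function of $\epsilon$. If $\mathcal Z$ has finite rank, then*

$$
{\det}_*(\mathcal K,(\mathcal I+\mathcal K)\mathcal Z)={\det}_3(\mathcal I+\mathcal K)\det(\mathcal I+\mathcal Z).
$$

*Proof.* For $\mathcal K\in\mathcal B_1$, (2.1) gives $\det_*(\mathcal K,\mathcal F)=\det(\mathcal I+\mathcal K+\mathcal F)e^{-\operatorname{Tr}\mathcal K+\frac12\operatorname{Tr}\mathcal K^2}$, and both assertions follow. They extend to $\mathcal B_3$ by density. ∎

We also need a singular form of Poisson summation.

**Lemma 2.3.** *Let $f\in C^1(0,\infty)$. Suppose that $f$ and $f'$ decay exponentially at infinity and that $f(t)=f_0t^{-1/2}+O(t^{1/2})$ as $t\downarrow0$. Then, as $N\to\infty$,*

$$
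\sum_{|n|\le N}\int_0^\infty f(t)e^{-i\omega nt}\,dt=2f_0\sqrt{TN}+T\sum_{m\ge1}f(mT)+o(1).
$$

*Proof.* Set $F(t)=\sum_{m\ge0}f(t+mT)$, $f_*=\sum_{m\ge1}f(mT)$ and $\omega_N=(N+\frac12)\omega$. The left side equals

$$
Tf_*+\int_0^T\frac{F(t)-f_*}{\sin(\omega t/2)}\sin(\omega_Nt)\,dt .
$$

The quotient differs from $2f_0\omega^{-1}t^{-3/2}$ by a function that is integrable on $(0,T)$. The result follows from the Riemann–Lebesgue lemma and the identity $\int_0^\infty t^{-3/2}\sin(\omega_Nt)\,dt=\sqrt{2\pi\omega_N}$. ∎

## 3. The Birman–Schwinger operator of a time-periodic pulse

In this section we define the Birman–Schwinger operator for (1.1). Following Howland [13], we work on a space of time-periodic functions.

**Hypothesis 3.1.** The matrix $\mathbf B=\operatorname{diag}(b_1,\dots,b_k)$ has $b_j\ne0$ and $\operatorname{Re}b_j\ge0$. The speed $c$ is real, and $\mathbf A\in\mathbb C^{k\times k}$ is arbitrary. The function $\mathbf M\in C^2(\mathbb R^2,\mathbb C^{k\times k})$ is $T$-periodic in $t$. For some $a>0$, $\mathbf M$ and its derivatives of order at most two are bounded by $Ce^{-3a|x|}$.

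Let $\mathsf H=L^2(\mathbb R,\mathbb C^k)$. The symbol of $\mathcal L_\infty$ is $\mathbf L(\xi)=-\xi^2\mathbf B+ic\xi+\mathbf A$, and $\|e^{t\mathbf L(\xi)}\|\le e^{t\|\mathbf A\|}$ for $t\ge0$. Hence $\mathcal L_\infty$ generates a semigroup $\mathcal S(t)$ on $\mathsf H$. Let $\mathcal U$ be the time-$T$ solution operator of (1.1), let $\mathcal U_\infty=\mathcal S(T)$, and set

$$
s_0=\sup_{\xi\in\mathbb R}\max\operatorname{Re}\operatorname{Spec}\mathbf L(\xi),\qquad r_0=e^{s_0T},\qquad \Pi=\{\operatorname{Re}\lambda>s_0\}.
$$

The matrices $e^{T\mathbf L(\xi)}$ are uniformly bounded, so Cramer's rule shows that $\mathcal U_\infty$ has spectral radius $r_0$. For $z\in\Pi$, the resolvent $(z-\mathcal L_\infty)^{-1}$ is convolution with

$$
\mathsf G_z(x)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi x}(z-\mathbf L(\xi))^{-1}d\xi. \tag{3.1}
$$

**Lemma 3.2.** *For large $R$, there are analytic matrix functions $\boldsymbol\Lambda_\pm$ and $\boldsymbol\Gamma$ on $\Sigma_R=\{\operatorname{Re}z>s_0-1,\ |z|>R\}$ such that*

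$$
\boldsymbol\Lambda_\pm=z^{1/2}\mathbf B^{-1/2}+O(1),\qquad \boldsymbol\Gamma=\tfrac12z^{-1/2}\mathbf B^{-1/2}+O(|z|^{-3/2}),\qquad \|e^{-r\boldsymbol\Lambda_\pm}\|\le e^{ar/2}\quad(r\ge0).
$$

*For $z\in\Sigma_R\cap\Pi$ and $\pm x\ge0$, we have $\mathsf G_z(x)=e^{-|x|\boldsymbol\Lambda_\pm}\boldsymbol\Gamma$. Moreover, for each $\delta>0$,*

$$
\langle z\rangle^{1/2}\|\mathsf G_z(x)\|+\|\mathsf G_z'(x)\|\le C_\delta e^{a|x|/2},\qquad \operatorname{Re}z\ge s_0+\delta. \tag{3.2}
$$

*The estimates are uniform when $\mathbf B$ is replaced by $\mathbf B+\epsilon\mathbf I$, for $0\le\epsilon\le1$.*

*Proof.* We solve $\mathbf B\boldsymbol\Lambda_\pm^2\mp c\boldsymbol\Lambda_\pm+\mathbf A=z$ for $z^{-1/2}\boldsymbol\Lambda_\pm$ near $\mathbf B^{-1/2}$. Since $b_i^{-1/2}+b_j^{-1/2}\neq0$, the implicit function theorem in the variable $z^{-1/2}$ gives

$$
\boldsymbol\Lambda_\pm=z^{1/2}\mathbf B^{-1/2}\pm\tfrac c2\mathbf B^{-1}+O(|z|^{-1/2}).
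$$

Then $\boldsymbol\Gamma=(\boldsymbol\Lambda_++\boldsymbol\Lambda_-)^{-1}\mathbf B^{-1}$ has the stated expansion. On $\Sigma_R$ we have $|\arg z|\le\pi/2+C/|z|$, so that

$$
\operatorname{Re}\big(z^{1/2}b_j^{-1/2}\pm c/(2b_j)\big)\ge(C^{-1}|z|^{1/2}-C)\operatorname{Re}b_j-C|z|^{-1/2}.
$$

Thus $\boldsymbol\Lambda_\pm+\boldsymbol\Lambda_\pm^*\ge-a$ for large $R$, which gives the bound on the exponential.

The function $e^{-|x|\boldsymbol\Lambda_\pm}\boldsymbol\Gamma$ is a fundamental solution of $z-\mathcal L_\infty$, and it decays when $z$ is large and positive. It therefore equals $\mathsf G_z$ for such $z$, and hence on the connected set $\Sigma_R\cap\Pi$. This proves (3.2) for $|z|>R$. On compact subsets of $\Pi$, (3.2) follows from (3.1), because $(z-\mathbf L(\xi))^{-1}-(1+\xi^2)^{-1}\mathbf B^{-1}=O(\langle\xi\rangle^{-3})$. Each step is uniform in $\epsilon$, and replacing $\mathbf B$ by $\mathbf B+\epsilon\mathbf I$ does not increase $s_0$. ∎

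Let $w(x)=e^{-a|x|}$ and $\mathbf V=w^{-2}\mathbf M$. We write $\mathbf M_l(x)$ and $\mathbf V_l(x)$ for the Fourier coefficients in $t$, so that $\|\mathbf V_l\|_\infty\le C\langle l\rangle^{-2}$. We identify $L^2([0,T],\mathsf H)$ with $\bigoplus_{n\in\mathbb Z}\mathsf H$ by Fourier series, and set

$$
z_n=\lambda+i\omega n,\qquad \mathcal G_n=w(z_n-\mathcal L_\infty)^{-1}w,\qquad \mathcal G=\bigoplus_n\mathcal G_n,\qquad \mathcal K(\lambda)=-\mathbf V\mathcal G .
$$

Thus $\mathcal G=w\mathcal Rw$, where $\mathcal R$ is the inverse of $\lambda+\partial_t-\mathcal L_\infty$ on periodic functions. Let $\mathcal P_N$ be the projection onto the harmonics $|n|\le N$, let $\mathcal Q_N=\mathcal I-\mathcal P_N$, and let $\mathcal K_N=\mathcal P_N\mathcal K\mathcal P_N$.

**Proposition 3.3.** *The map $\mathcal K:\Pi\to\mathcal B_3$ is analytic, and $\|\mathcal K\|_3\to0$ as $\operatorname{Re}\lambda\to\infty$. On compact subsets of $\Pi$, $\|\mathcal G\mathcal Q_N\|_3\le CN^{-1/6}$. Each $\mathcal G_n$, and hence each $\mathcal K_N$, is trace class.*

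*Proof.* By (3.2),

$$
\|\mathcal G_n\|_3\le\|\mathcal G_n\|_2\le C_\delta\langle z_n\rangle^{-1/2}. \tag{3.3}
$$

Summing the cubes gives all but the last assertion. That assertion holds because $w(1-\partial_x^2)^{-1/2}\in\mathcal B_2$ and $(z_n-\mathcal L_\infty)^{-1}$ maps $H^{-1}$ boundedly into $H^1$. ∎

We define

$$
E_N(\lambda)=\det(\mathcal I+\mathcal K_N(\lambda)).
$$

The traces of the powers of $\mathcal K_N$ do not involve $w$, so $E_N$ is unchanged when $a$ is decreased. The operator $\mathcal K_N$ is the Birman–Schwinger operator of the ordinary differential system

$$
z_n\mathbf p_n=\mathcal L_\infty\mathbf p_n+\sum_{|m|\le N}\mathbf M_{n-m}\mathbf p_m,\qquad |n|\le N.
$$

By [9, 11], $E_N$ is the classical Evans function of this system, normalized by its Jost solutions. Our proofs use only its definition as a determinant.

**Remark 3.4.** Suppose that $\mathbf A$ is diagonal, that some $b_j$ is imaginary, and that column $j$ of $\mathbf M$ is not identically zero. For all large $n$ of one sign, entry $(j,j)$ of $\mathsf G_{z_n}(x)$ has modulus at least $C^{-1}|n|^{-1/2}e^{-a|x|}$. Hence $\|\mathcal K\|_2^2$ dominates a harmonic series, and $\mathcal K\notin\mathcal B_2$. This is the situation for every nonzero breather of the cubic Schrödinger equation on zero background.

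## 4. The Evans function and the harmonic truncation error

Our goal in this section is to prove that the limit (1.2) exists and has the properties required of an Evans function.

**Theorem 4.1.** *Assume Hypothesis 3.1, and let $\beta$ be as in (1.2). There is an analytic function $E$ on $\Pi$ such that*

$$
e^{\beta\sqrt N}E_N(\lambda)=E(\lambda)+O(N^{-1/2}),
$$

*uniformly on compact subsets. With $\mu=e^{\lambda T}$, the following statements hold.*

1. *$E(\lambda+i\omega)=E(\lambda)$, and $E(\lambda)\to1$ as $\operatorname{Re}\lambda\to\infty$. Thus $E$ is an analytic function of $\mu$ on $\{r_0<|\mu|\le\infty\}$.*
2. *The spectrum of $\mathcal U$ in $|\mu|>r_0$ consists of isolated eigenvalues of finite algebraic multiplicity. These are the zeros of $E$, and the order of each zero equals the algebraic multiplicity.*
3. *If $\operatorname{Re}b_j>0$ for all $j$, then $\mathcal U-\mathcal U_\infty\in\mathcal B_1$ and*
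$$
E(\lambda)=\det\big[(\mu-\mathcal U_\infty)^{-1}(\mu-\mathcal U)\big]. \tag{4.1}
$$
4. *In every case, $E$ is the locally uniform limit, as $\epsilon\downarrow0$, of the determinants (4.1) for the systems with leading coefficient $\mathbf B+\epsilon\mathbf I$.*

**Remark 4.2.** Translating approximate eigenfunctions of $\mathcal U_\infty$ to infinity shows, together with (2), that $r_0$ is the essential spectral radius of $\mathcal U$. If $r>r_0$ and no multiplier has modulus $r$, then the number of multipliers in $|\mu|>r$ is minus the winding number of $E$ along $|\mu|=r$.

By (2.1), the convergence of $E_N$ depends on two traces, which we treat first. Although $\mathcal K$ need not be Hilbert–Schmidt, the second trace converges because of oscillation.

**Lemma 4.3.** *There are analytic, $i\omega$-periodic functions $\tau_1,\tau_2$ on $\Pi$, which tend to zero as $\operatorname{Re}\lambda\to\infty$, such that*

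$$
\operatorname{Tr}\mathcal K_N=-\beta\sqrt N+\tau_1+O(N^{-1/2}),\qquad \operatorname{Tr}\mathcal K_N^2=\tau_2+O(N^{-1/2}),
$$

*uniformly on compact subsets.*

*Proof.* Let $\mathbf M_{\rm av}=\int\mathbf M_0\,dx$, so that $\beta=\sqrt{2/\omega}\,\operatorname{tr}(\mathbf B^{-1/2}\mathbf M_{\rm av})$. Integrating the kernel along the diagonal gives

$$
\operatorname{Tr}\mathcal K_N=-\sum_{|n|\le N}\operatorname{tr}\big(\mathbf M_{\rm av}\mathsf G_{z_n}(0)\big). \tag{4.2}
$$

By Lemma 3.2, $\mathsf G_z(0)=\frac12z^{-1/2}\mathbf B^{-1/2}+O(|z|^{-3/2})$. Also $z_N^{-1/2}+z_{-N}^{-1/2}=\sqrt{2/(\omega N)}+O(N^{-3/2})$. So the increments of $\operatorname{Tr}\mathcal K_N+\beta\sqrt N$ are $O(N^{-3/2})$, which gives the first expansion. The limit is periodic because the terms of (4.2) tend to zero. For large $\operatorname{Re}\lambda$, Lemma 2.3 with $f(t)=e^{-\lambda t}(\pi t)^{-1/2}$ shows that

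$$
\tau_1=O(|\mu|^{-1})+O\Big(\sum_n|z_n|^{-3/2}\Big),
$$

which tends to zero.

Next, $\operatorname{Tr}\mathcal K_N^2=\sum_{|n|,|m|\le N}t_{nm}$, where

$$
t_{nm}=t_{mn}=\iint\operatorname{tr}\big[\mathbf M_{n-m}(x)\mathsf G_{z_m}(x-y)\mathbf M_{m-n}(y)\mathsf G_{z_n}(y-x)\big]dy\,dx .
$$

By (3.3),

$$
|t_{nm}|\le C\langle n-m\rangle^{-4}\langle z_n\rangle^{-1/2}\langle z_m\rangle^{-1/2}. \tag{4.3}
$$

We claim that, for $\operatorname{Re}\lambda\ge s_0+\delta$,

$$
|t_{nm}|\le C_\delta\langle n-m\rangle^{-2}\langle z_n\rangle^{-3/2}. \tag{4.4}
$$

This follows from (4.3) if $z_n$ is bounded or if $|z_m-z_n|>|z_n|/2$.

In the remaining case, define $\mathcal T\mathbf X=\boldsymbol\Lambda_+(z_m)\mathbf X+\mathbf X\boldsymbol\Lambda_-(z_n)$. Up to an error $O(1)$, $\mathcal T$ multiplies entry $(i,j)$ by $z_m^{1/2}b_i^{-1/2}+z_n^{1/2}b_j^{-1/2}$. The arguments of these two summands differ by at most $\pi/12+\pi/2$. Hence $\|\mathcal T^{-1}\|\le C|z_n|^{-1/2}$, and also $\|e^{-r\mathcal T}\|\le e^{ar}$. The part of the inner integral over $y<x$ involves

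$$
\Big(\int_0^\infty e^{-r\mathcal T}\big[\boldsymbol\Gamma(z_m)\mathbf M_{m-n}(x-r)\big]dr\Big)\boldsymbol\Gamma(z_n).
$$

One integration by parts in $r$ bounds this by $C|z_n|^{-3/2}e^{a|x|}$. The part over $y>x$ is treated in the same way. Since $\|\mathbf M_{n-m}(x)\|\le C\langle n-m\rangle^{-2}e^{-3a|x|}$, we obtain (4.4).

All the assertions about $\tau_2=\sum_{n,m}t_{nm}$ follow from (4.4) and the symmetry of $t_{nm}$. ∎

*Proof of Theorem 4.1.* **Convergence and (1).** We define

$$
E={\det}_3(\mathcal I+\mathcal K)\,e^{\tau_1-\tau_2/2}. \tag{4.5}
$$

Since $\mathcal K(\lambda+i\omega)=e^{-i\omega t}\mathcal K(\lambda)e^{i\omega t}$, statement (1) follows from Proposition 3.3 and Lemma 4.3.

For $0\le s\le1$, let $\mathcal K^{(s)}=\mathcal K(\mathcal P_N+s\mathcal Q_N)$. Then $\mathcal K^{(1)}=\mathcal K$, and $\mathcal K^{(0)}$ has the same determinant as $\mathcal K_N$. By Proposition 2.1(2),

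$$
|{\det}_3(\mathcal I+\mathcal K)-{\det}_3(\mathcal I+\mathcal K_N)|\le C\sup_s\|(\mathcal K^{(s)})^2\mathcal K\mathcal Q_N\|_1 .
$$

Insert $\mathcal P_{N/2}+\mathcal Q_{N/2}$ to the left of the last factor $\mathbf V$, and $\mathcal P_{N/4}+\mathcal Q_{N/4}$ to the left of the middle one. Since $\|\mathcal P_{n/2}\mathbf V\mathcal Q_n\|\le C/n$ and $\|\mathcal G\mathcal Q_n\|_3\le Cn^{-1/6}$, Hölder's inequality bounds the right side by $CN^{-1/2}$. Together with (2.1) and Lemma 4.3, this proves convergence at the stated rate.

**Proof of (2).** We use a Volterra splitting in time, as in [11, 18]. Define

$$
(\mathcal Wf)(t)=\mathbf Vw\int_0^t\mathcal S(t-s)wf(s)\,ds,\qquad (\mathcal Xh)(t)=\mathbf Vw\,\mathcal S(t)h,\qquad \mathcal Yf=\int_0^T\mathcal S(T-s)wf(s)\,ds,
$$

and let $\rho=(\mu-\mathcal U_\infty)^{-1}$. Solving the periodic problem for $\lambda+\partial_t-\mathcal L_\infty$ by Duhamel's formula gives

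$$
\widetilde{\mathcal K}(\mu):=e^{\lambda t}\mathcal K(\lambda)e^{-\lambda t}=-\mathcal W-\mathcal X\rho\mathcal Y .
$$

The Volterra operator $\mathcal W$ is quasinilpotent. With $\mathcal X_1=(\mathcal I-\mathcal W)^{-1}\mathcal X$, Duhamel's formula for (1.1) gives $\mathcal U-\mathcal U_\infty=\mathcal Y\mathcal X_1$. Therefore

$$
\mathcal I+\widetilde{\mathcal K}=(\mathcal I-\mathcal W)(\mathcal I-\mathcal X_1\rho\mathcal Y),\qquad \rho(\mu-\mathcal U)=\mathcal I-\rho\mathcal Y\mathcal X_1. \tag{4.6}
$$

In particular, $\mathcal I+\mathcal K$ is invertible exactly when $\mu-\mathcal U$ is.

Letting $\mu\to\infty$ shows that $\mathcal W$ is compact. Hence $\mathcal X\rho\mathcal Y$ and $(\rho\mathcal Y\mathcal X_1)^2$ are compact. So $\mu-\mathcal U$ is Fredholm on the connected set $|\mu|>r_0$, and the spectrum of $\mathcal U$ there is discrete.

The order of a zero $\mu_0$ is given by a logarithmic residue, as in [12]. By Proposition 2.1(2), it equals $\operatorname{Tr}\operatorname{Res}_{\mu_0}(\mathcal I+\widetilde{\mathcal K})^{-1}\widetilde{\mathcal K}^2\widetilde{\mathcal K}'$. We may omit the factor $\widetilde{\mathcal K}^2$, since this changes the expression by the analytic function $(\widetilde{\mathcal K}-\mathcal I)\widetilde{\mathcal K}'$. By (4.6),

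$$
(\mathcal I+\widetilde{\mathcal K})^{-1}\widetilde{\mathcal K}'=\mathcal X_1(\mu-\mathcal U)^{-1}\rho\mathcal Y .
$$

The principal part of $(\mu-\mathcal U)^{-1}$ has finite rank, so the factors may be permuted cyclically under $\operatorname{Tr}\operatorname{Res}$. The order is therefore

$$
\operatorname{Tr}\operatorname{Res}_{\mu_0}\rho(\mathcal U-\mathcal U_\infty)(\mu-\mathcal U)^{-1}=\operatorname{Tr}\operatorname{Res}_{\mu_0}\big[(\mu-\mathcal U)^{-1}-\rho\big],
$$

which is the rank of the Riesz projection of $\mathcal U$ at $\mu_0$.

**Proof of (3).** In this case $\|w\mathcal S(t)\|_2^2+\|\mathcal S(t)w\|_2^2\le Ct^{-1/2}$ on $(0,T]$. Hence $\mathcal W,\mathcal X,\mathcal Y,\mathcal K\in\mathcal B_2$ and $\mathcal U-\mathcal U_\infty\in\mathcal B_1$. Moreover $\tau_2=\operatorname{Tr}\mathcal K^2$, so that $E=\det_2(\mathcal I+\mathcal K)e^{\tau_1}$. Since $\det_2(\mathcal I-\mathcal W)=1$, (4.6) gives

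$$
{\det}_2(\mathcal I+\mathcal K)=\det(\mathcal I-\mathcal X_1\rho\mathcal Y)\,e^{\operatorname{Tr}\mathcal X\rho\mathcal Y}=\det[\rho(\mu-\mathcal U)]\,e^{\operatorname{Tr}\rho\mathcal Y\mathcal X}.
$$

It remains to show that $\tau_1=-\operatorname{Tr}\rho\mathcal Y\mathcal X$.

Let $\mathbf H(t)=(2\pi)^{-1}\int e^{t\mathbf L(\xi)}d\xi$. Since $\rho\,\mathcal U_\infty=\sum_{m\ge1}\mu^{-m}\mathcal S(mT)$, we have

$$
\operatorname{Tr}\rho\mathcal Y\mathcal X=\int_0^T\operatorname{Tr}\big[\rho\,\mathcal S(T-t)\mathbf M(t)\mathcal S(t)\big]dt=T\sum_{m\ge1}\mu^{-m}\operatorname{tr}\big(\mathbf M_{\rm av}\mathbf H(mT)\big).
$$

On the other hand, $\mathsf G_z(0)=\int_0^\infty e^{-zt}\mathbf H(t)\,dt$. As $t\downarrow0$, we have $\mathbf H(t)=(4\pi t)^{-1/2}\mathbf B^{-1/2}+O(t^{1/2})$. As $t\to\infty$, both $\mathbf H$ and $\mathbf H'$ are $O(e^{st})$ for every $s>s_0$. Applying Lemma 2.3 to (4.2), with $f(t)=e^{-\lambda t}\operatorname{tr}(\mathbf M_{\rm av}\mathbf H(t))$, gives

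$$
-\operatorname{Tr}\mathcal K_N=\beta\sqrt N+\operatorname{Tr}\rho\mathcal Y\mathcal X+o(1),
$$

as required.

**Proof of (4).** By Lemma 3.2, the convergence of $e^{\beta\sqrt N}E_N$ is uniform in $\epsilon\in[0,1]$. For fixed $N$, both $\beta$ and $E_N$ are continuous in $\epsilon$. ∎

## 5. Continuation across the essential spectrum

Theorem 4.1 leaves open the possibility that multipliers accumulate on the circle $|\mu|=r_0$. For Schrödinger breathers, the essential spectrum covers this circle infinitely many times. We exclude accumulation by continuing all the harmonics across the circle at once. The argument is related to the gap lemma [8, 16] and to the theory of Floquet resonances [26].

**Theorem 5.1.** *Under Hypothesis 3.1, the spectrum of $\mathcal U$ in $|\mu|>r_0$ is a finite set.*

*Proof.* By Theorem 4.1(1) and compactness, it suffices to show that the zeros of $E$ do not accumulate at a point $\lambda_0$ with $\operatorname{Re}\lambda_0=s_0$. For all but finitely many $n$, Lemma 3.2 continues $\mathcal G_n$ analytically to a fixed disc about $\lambda_0$, with the bound (3.3).

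Consider one of the remaining indices. The polynomial $\det(z_n-\mathbf L(\xi))$ has degree $2k$ in $\xi$ and a constant leading coefficient. By Puiseux's theorem, its distinct roots are analytic functions $\xi_j(\zeta)$ of $\zeta=(\lambda-\lambda_0)^{1/m}$, and they have constant multiplicities for small $\zeta\ne0$. The same integer $m$ can be used for all the remaining indices.

Choose $\delta\in(0,a)$ so that no $\xi_j(0)$ has imaginary part $\delta$. On a small half-disc about $\lambda_0$ in $\Pi$, no root is real. Hence a fixed set of branches lies in the strip $0<\operatorname{Im}\xi<\delta$. Moving the contour in (3.1) to $\operatorname{Im}\xi=\delta$ expresses $\mathsf G_{z_n}(x)$ as an integral plus the residues at these branches.

The integral is analytic for $\lambda$ near $\lambda_0$ and is $O(e^{\delta|x|})$. Each residue is $e^{i\xi_j(\zeta)x}$ times a polynomial in $x$ whose coefficients are meromorphic in $\zeta$. For small $\zeta$ we have $|\operatorname{Im}\xi_j(\zeta)|<\delta$. So each residue contributes to $\mathcal G_n$ a meromorphic function with values in $\mathcal B_2$. Its Laurent coefficients have kernels of the form

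$$
w(x)w(y)e^{i\xi_j(0)(x-y)}\times(\text{a polynomial in }x-y),
$$

and therefore have finite rank.

Thus $\mathcal K$ extends to a meromorphic function of $\zeta$ near $0$, with a principal part of finite rank. Since $E\not\equiv0$, the operator $\mathcal I+\mathcal K$ is invertible at some point of the half-disc. The result follows from Proposition 2.1(3). ∎

## 6. Discretization and its error

The rate $N^{-1/2}$ in Theorem 4.1 is too slow for computation. In this section we show that, for pulses that are analytic in time, the slow convergence is confined to a zero-free factor, which can be divided out. We assume that, for some $\sigma>0$,

$$
\sum_l e^{\sigma|l|}\sup_x e^{3a|x|}\big(\|\mathbf M_l(x)\|+\|\mathbf M_l'(x)\|\big)<\infty. \tag{6.1}
$$

Consider a quadrature rule on $[-L,L]$ with nodes $x_i$ and weights $q_i>0$. We require that $[-L,L]$ can be partitioned into intervals $I_i$ of lengths $q_i$, such that every point of $I_i$ lies within $\Delta x$ of $x_i$. The adaptive composite Simpson's rule used in [6] has this property. Let $\mathbf K$ be the Nyström matrix with $k\times k$ blocks

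$$
\mathbf K_{(n,i),(m,j)}=-\mathbf M_{n-m}(x_i)\,\mathsf G_{z_m}(x_i-x_j)\,q_j,\qquad |n|,|m|\le N .
$$

Let $\mathbf K^\sharp$ be the submatrix in which $|n|,|m|>n_0$.

**Theorem 6.1.** *Assume Hypothesis 3.1 and (6.1). Let $\Omega$ be a bounded open set whose closure lies in $\Pi$, and fix a sufficiently large $n_0$. There are constants $C,\delta_0>0$ and a zero-free analytic function $E^\sharp$ on $\Omega$ such that*

$$
\left|\frac{\det(\mathbf I+\mathbf K)}{\det(\mathbf I+\mathbf K^\sharp)}-\frac{E(\lambda)}{E^\sharp(\lambda)}\right|\le C\big(e^{-2\sigma N}+e^{-aL}+\Delta x\big)
$$

*whenever $\lambda\in\Omega$, $N>n_0$ and $e^{-aL}+\Delta x\le\delta_0$.*

**Remark 6.2.** By Hurwitz's theorem, the zeros of the quotient in $\Omega$ converge to the Floquet exponents, with the correct multiplicities and with no spurious limits. No relation among $N$, $L$ and $\Delta x$ is required. The order in $\Delta x$ is the one obtained in [6] for Lipschitz kernels, and we do not claim that it is optimal.

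*Proof.* Let $v=1+\sum_le^{\sigma|l|}\|\mathbf V_l\|_\infty$. By (3.3), we can choose $n_0$ so that $\|\mathcal G_n\|_2\le1/(4v)$ on $\Omega$ for $|n|>n_0$. Write $\mathcal P=\mathcal P_{n_0}$ and $\mathcal Q=\mathcal Q_{n_0}$, so that $\|\mathcal Q\mathcal K\mathcal Q\|\le\frac14$. Restricting the sums in Lemma 4.3 to $|n|,|m|>n_0$ shows that

$$
E^\sharp=\lim_{N\to\infty}e^{\beta\sqrt N}\det(\mathcal I+\mathcal Q\mathcal K_N\mathcal Q)
$$

exists. It equals $\det_3(\mathcal I+\mathcal Q\mathcal K\mathcal Q)$ times an exponential, and so it has no zeros.

Introduce the Schur complement

$$
\Sigma(\mathcal K)=\mathcal P\mathcal K\mathcal P-\mathcal P\mathcal K\mathcal Q(\mathcal I+\mathcal Q\mathcal K\mathcal Q)^{-1}\mathcal Q\mathcal K\mathcal P .
$$

Then $E_N=\det(\mathcal I+\mathcal Q\mathcal K_N\mathcal Q)\det(\mathcal I+\Sigma(\mathcal K_N))$. By the Neumann series, block $(n,m)$ of $\Sigma(\mathcal K)$ is

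$$
-\sum_{r\ge0}\ \sum_{|n_1|,\dots,|n_r|>n_0}\mathbf V_{n-n_1}\mathcal G_{n_1}\mathbf V_{n_1-n_2}\cdots\mathcal G_{n_r}\mathbf V_{n_r-m}\mathcal G_m, \tag{6.2}
$$

where the term with $r=0$ is $\mathbf V_{n-m}\mathcal G_m$. The expansion of $\Sigma(\mathcal K_N)$ retains the terms in which every $|n_i|\le N$. In each omitted term, the absolute values of the indices of the factors $\mathbf V$ add up to at least $2(N-n_0)$. Each such term also has at least two Hilbert–Schmidt factors. Therefore

$$
\|\Sigma(\mathcal K)-\Sigma(\mathcal K_N)\|_1\le Ce^{-2\sigma N}\sum_{r\ge1}4^{-r}.
$$

It follows that $E/E^\sharp=\det(\mathcal I+\Sigma(\mathcal K))=\det(\mathcal I+\Sigma(\mathcal K_N))+O(e^{-2\sigma N})$.

Next we discretize. Let $\pi(x)=x_i$ on $I_i$, and let $\pi(x)=x$ for $|x|>L$. Let $\mathbf V^\Delta(t,x)$ equal $\mathbf V(t,\pi(x))$ for $|x|\le L$ and zero otherwise. Let $\mathcal G_n^\Delta$ be obtained by evaluating the kernel of $\mathcal G_n$ at $(\pi(x),\pi(y))$, and define $\mathcal K_N^\Delta$ from these factors.

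The range of $\mathcal K_N^\Delta$ consists of step functions supported in $[-L,L]$. On that space, its matrix is similar to $\mathbf K$ by the diagonal matrix with entries $w(x_i)$. The same holds for $\mathcal Q\mathcal K_N^\Delta\mathcal Q$ and $\mathbf K^\sharp$.

Set $\delta=e^{-aL}+\Delta x$. By (3.2), the gradient of the kernel of $\mathcal G_n$ is bounded by $Ce^{-a(|x|+|y|)/2}$, uniformly in $n$. Together with (6.1), this gives

$$
\sup_n\|\mathcal G_n^\Delta-\mathcal G_n\|_2+\sum_l\|\mathbf V_l^\Delta-\mathbf V_l\|_\infty\le C\delta .
$$

For small $\delta$, we thus have $\|\mathcal G_n^\Delta\|_2\le1/(2v)$ when $|n|>n_0$. Hence $\det(\mathbf I+\mathbf K^\sharp)\ne0$, and the quotient in the theorem equals $\det(\mathcal I+\Sigma(\mathcal K_N^\Delta))$.

Now replace the factors in (6.2) one at a time. The terms with $r\ge1$ change by at most $C\delta\sum_r(r+1)2^{-r}$ in trace norm. The terms with $r=0$ change by $O(\delta)$ in $\mathcal B_2$. Their trace also changes by $O(\delta)$, since the integral defining $\mathbf M_{\rm av}$ in (4.2) is replaced by its quadrature sum. These bounds are independent of $N$. The result follows from (2.1) and the Lipschitz continuity of $\det_2$. ∎

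## 7. Results for Schrödinger breathers

In this section we evaluate $E$ for the breathers of

$$
i\psi_t+\tfrac12\psi_{xx}+|\psi|^2\psi=0. \tag{7.1}
$$

We first recall their construction [20, 27]. Fix amplitudes $0<\eta_1<\dots<\eta_d$ and constants $\gamma_j\in\mathbb C\setminus\{0\}$. Let $\sigma_1,\sigma_3$ be the Pauli matrices, and let $\theta(\kappa)=-\kappa x/2+i\kappa^2t/4$. Starting from $\mathbf D_0=\mathbf I$, define

$$
\mathbf D_j(\kappa)=\big(\kappa+\eta_j(\mathbf I-2\mathbf P_j)\big)\mathbf D_{j-1}(\kappa),
$$

where $\mathbf P_j(t,x)$ is the orthogonal projection onto $\mathbf D_{j-1}(\eta_j)e^{\theta(\eta_j)\sigma_3}(1,\gamma_j)^T$.

The function $\psi=-2\sum_j\eta_j(\mathbf P_j)_{12}$ is the $d$-soliton at rest with these amplitudes. It solves (7.1), it decays exponentially together with its derivatives, and $\int|\psi|^2dx=2h$, where $h=\sum_j\eta_j$. With $\mathbf D=\mathbf D_d$, the columns of $\mathbf D e^{\theta\sigma_3}$ solve the Lax system

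$$
\boldsymbol\chi_x=\big(-\tfrac\kappa2\sigma_3+\mathbf Q\big)\boldsymbol\chi,\qquad 
\boldsymbol\chi_t=\big(\tfrac{i\kappa^2}4\sigma_3-\tfrac{i\kappa}2\mathbf Q+\tfrac i2\sigma_3(\mathbf Q_x-\mathbf Q^2)\big)\boldsymbol\chi,\qquad 
\mathbf Q=\begin{bmatrix}0&\psi\\-\bar\psi&0\end{bmatrix}. \tag{7.2}
$$

We assume that there are a real number $\alpha$ and integers $n_j$ such that

$$
\eta_j^2/2=\alpha+\omega n_j,\qquad j=1,\dots,d. \tag{7.3}
$$

When $d=2$, this holds for a suitable period $T$. It also holds, with $\eta_j=2j-1$ and $\omega=4$, for the Satsuma–Yajima solutions [24] with initial data $d\operatorname{sech}x$.

By (7.3) and induction on $j$, the shift $t\mapsto t+T$ conjugates $\mathbf P_j$ and $\mathbf D_j$ by $e^{i\alpha T\sigma_3/2}$. Hence $\Psi=e^{-i\alpha t}\psi$ is $T$-periodic. The linearization about $\Psi$, written for the perturbation and its conjugate, is (1.1) with

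$$
\mathbf B=\tfrac i2\sigma_3,\qquad c=0,\qquad \mathbf A=-i\alpha\sigma_3,\qquad 
\mathbf M=i\sigma_3\begin{bmatrix}2|\Psi|^2&\Psi^2\\ \bar\Psi^2&2|\Psi|^2\end{bmatrix}. \tag{7.4}
$$

Here $r_0=1$ and $\beta=8h\sqrt{T/\pi}$. We set

$$
\kappa_{1,n}=\sqrt{2\alpha-2iz_n},\qquad \kappa_{2,n}=\sqrt{2\alpha+2iz_n},\qquad \Theta(\kappa)=\prod_{j=1}^d\frac{\kappa-\eta_j}{\kappa+\eta_j}.
$$

**Theorem 7.1.** *Suppose that (7.3) holds. For $\operatorname{Re}\lambda>0$, the Evans function of (7.4) is*

$$
E(\lambda)=\lim_{N\to\infty}e^{8h\sqrt{TN/\pi}}\prod_{|n|\le N}\Theta(\kappa_{1,n})^2\,\Theta(\kappa_{2,n})^2. \tag{7.5}
$$

*Equivalently, it is given by (1.3). It extends continuously to $|\mu|\ge1$. Its only zero there is $\mu=1$, near which $|E|$ is comparable to $|\mu-1|^{4d}$.*

**Remark 7.2.** For $d=1$, $\eta_1=1$ and $\alpha=\frac12$, the factor with $n=0$ is $16\lambda^4(1+\kappa_{1,0})^{-4}(1+\kappa_{2,0})^{-4}$. This is the Evans function of the hyperbolic secant pulse given in [6, Section 7]. For $d\ge2$, the potential couples infinitely many harmonics, so the product structure in (7.5) does not come from a diagonal form of $\mathcal K$.

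The proof uses the squared eigenfunctions of Kaup [17], but not their completeness.

**Lemma 7.3.** *Assume (7.3).*

1. *For $\kappa\notin\{-\eta_1,\dots,-\eta_d\}$, the system (7.4) has a solution*
$$
\mathbf p(\kappa)=e^{-\kappa x+i(\kappa^2/2-\alpha)t}(m_1^2,-m_2^2)^T,
$$
*where $m_1,m_2$ are bounded and $T$-periodic in $t$. The pair $(m_1,m_2)$ tends to $(1,0)$ as $x\to+\infty$ and to $(\Theta(\kappa),0)$ as $x\to-\infty$. The function $\sigma_1\overline{\mathbf p(\bar\kappa)}$ is also a solution.*
2. *There are $T$-periodic, exponentially decaying functions $\mathbf u_j,\mathbf v_j$, for $1\le j\le2d$, such that $\mathbf u_j$ and $t\mathbf u_j+\mathbf v_j$ solve (7.4). The functions $\mathbf M\mathbf u_j$ are linearly independent.*

*Proof.* Let $\boldsymbol\chi$ solve (7.2), and set $p=\chi_1^2$, $q=\chi_2^2$ and $r=\chi_1\chi_2$. Then $p_x=-\kappa p+2\psi r$, $q_x=\kappa q-2\bar\psi r$ and $r_x=\psi q-\bar\psi p$. Substitution in the second equation of (7.2) gives

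$$
p_t-\tfrac i2p_{xx}=2i|\psi|^2p-i\psi^2q,\qquad q_t+\tfrac i2q_{xx}=-2i|\psi|^2q+i\bar\psi^2p .
$$

So $(e^{-i\alpha t}p,-e^{i\alpha t}q)^T$ solves (7.4). Taking $\boldsymbol\chi$ proportional to the first column of $\mathbf De^{\theta\sigma_3}$, we obtain $\mathbf p(\kappa)$ with

$$
(m_1,m_2)=(D_{11},e^{i\alpha t}D_{21})\Big/\prod_j(\kappa+\eta_j).
$$

These functions are bounded and periodic. By induction on $j$, as $x\to\pm\infty$ the $j$-th factor of $\mathbf D$ converges exponentially to $\operatorname{diag}(\kappa\pm\eta_j,\kappa\mp\eta_j)$. This gives the limits. The last assertion of (1) follows from the symmetry $\mathbf p\mapsto\sigma_1\bar{\mathbf p}$ of (7.4).

For (2), note that $\mathbf D(\eta_j)e^{\theta(\eta_j)\sigma_3}(1,\gamma_j)^T=0$. Hence, at $\kappa=\eta_j$ and as $x\to-\infty$, there is an $\epsilon>0$ for which

$$
m_1=O(e^{(\eta_j+\epsilon)x}),\qquad m_2=O(e^{\eta_jx}),\qquad \partial_\kappa m_1=O(1),\qquad \partial_\kappa m_2=O(e^{\epsilon x}).
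$$

Thus $e^{-\kappa x}(m_1^2,-m_2^2)$ and its $\kappa$-derivative decay exponentially in both directions at $\kappa=\eta_j$. For $j\le d$, define $\mathbf u_j=\mathbf p(\eta_j)$ and $\partial_\kappa\mathbf p(\eta_j)=i\eta_j(t\mathbf u_j+\mathbf v_j)$. These functions are periodic by (7.3). The symmetry supplies $d$ more pairs.

The $\mathbf u_j$ are independent, because no two have both the same decay rate and the same leading component at $+\infty$. Suppose that a linear combination $\mathbf u$ satisfies $\mathbf M\mathbf u=0$. Then its Fourier coefficients are decaying solutions of ordinary differential equations with constant coefficients, and so $\mathbf u=0$. ∎

*Proof of Theorem 7.1.* We show that the quotient of the two sides of (7.5) extends to a rational function of $\mu$, and then that this function is constant.

**Step 1. The quotient.** We call $\nu=(s,n)$, with $s\in\{1,2\}$, a *channel*. For $\operatorname{Re}\lambda\ne0$, the operator $\mathcal R$ acts in channel $\nu$ by the kernel

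$$
\frac{e^{-\kappa_\nu|x-y|}}{2b_s\kappa_\nu},\qquad b_1=\tfrac i2,\quad b_2=-\tfrac i2. \tag{7.6}
$$

The time reversal of (7.4) satisfies Hypothesis 3.1 and has the same $\beta$. So Theorem 4.1 also defines $E$ for $\operatorname{Re}\lambda<0$, with $E\to1$ as $\operatorname{Re}\lambda\to-\infty$. On both half-planes, (4.2) reads $\operatorname{Tr}\mathcal K_N=-\sum_{s,\,|n|\le N}4h/\kappa_{s,n}$.

Since $\Theta(\kappa)^2e^{4h/\kappa}=1+O(|\kappa|^{-3})$, the right side of (7.5) converges for $\operatorname{Re}\lambda\ne0$. Call it $E_{\rm ex}$. We have $E=e^{\tau_1}\widetilde E$ and $E_{\rm ex}=e^{\tau_1}\widetilde E_{\rm ex}$, where

$$
\widetilde E={\det}_3(\mathcal I+\mathcal K)e^{-\tau_2/2},\qquad \widetilde E_{\rm ex}=\prod_\nu\Theta(\kappa_\nu)^2e^{4h/\kappa_\nu}.
$$

By (7.3), the equation $\kappa_\nu=\eta_j$ forces $\lambda\in i\omega\mathbb Z$. So $\Phi=E/E_{\rm ex}$ is analytic and periodic for $\operatorname{Re}\lambda\ne0$, and it tends to $1$ as $\operatorname{Re}\lambda\to\pm\infty$.

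Some $\kappa_\nu$ vanishes exactly when $\mu=e^{\pm i\alpha T}$, and we call such points *thresholds*. By Lemma 3.2, the estimates of sections 3 and 4 for large $|n|$ persist up to the imaginary axis from either side. Hence, away from thresholds, $\mathcal K$, $\tau_1$ and $\tau_2$ have continuous one-sided boundary values.

**Step 2. The quotient has no jump.** Fix $\lambda\in i\mathbb R\setminus i\omega\mathbb Z$ that is not a threshold. Each $\kappa_\nu^2$ is real. If it is positive, the two boundary values of $\kappa_\nu$ agree. If it is negative, they are opposite imaginary numbers, and we call the channel *open*.

Start with the boundary values from the right, and reverse the sign of $\kappa_\nu$ in finitely many open channels. The formulae above still define $\mathcal R$, $\mathcal K$, $\widetilde E$ and $\widetilde E_{\rm ex}$, since (4.3) controls the terms of $\tau_2$ that change. We claim that one further reversal, in an open channel $\nu=(s,n)$ with current value $\kappa$, leaves $\widetilde E/\widetilde E_{\rm ex}$ unchanged.

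Let $\mathbf e_\pm$ be the function equal to $e^{\pm\kappa x+i\omega nt}$ in component $s$ and zero in the other component. Define

$$
\ell_\pm(f)=\frac1{2b_s\kappa}\int e^{\mp\kappa y}f_\nu(y)\,dy,
$$

where $f_\nu$ is the coefficient of $f$ in channel $\nu$. By (7.6), the reversal adds to $\mathcal K$ the operator

$$
\mathcal Ff=\sum_\pm\ell_\pm(wf)\,\mathbf Vw\,\mathbf e_\pm,\qquad \operatorname{Tr}\mathcal F=8h/\kappa .
$$

It adds $2\operatorname{Tr}\mathcal K\mathcal F+\operatorname{Tr}\mathcal F^2$ to $\tau_2$.

If $s=1$, put $\mathbf u_+=e^{-\lambda t}\mathbf p(-\kappa)$ and $\mathbf u_-=\Theta(\kappa)^{-2}e^{-\lambda t}\mathbf p(\kappa)$. If $s=2$, use the second family of solutions in Lemma 7.3(1) in the same way. The functions $\mathbf u_\pm$ are bounded and periodic, and they satisfy $(\lambda+\partial_t-\mathcal L_\infty)\mathbf u_\pm=\mathbf M\mathbf u_\pm$. Since $\Theta(-\kappa)=\Theta(\kappa)^{-1}$, we have

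$$
\mathbf u_\pm=\mathbf e_\pm+o(1)\quad(x\to\pm\infty),\qquad 
\mathbf u_\pm=\Theta(\kappa)^{-2}\mathbf e_\pm+o(1)\quad(x\to\mp\infty). \tag{7.7}
$$

In any channel $\nu'$, the coefficient of $\mathbf u_\pm-\mathbf e_\pm-\mathcal R\mathbf M\mathbf u_\pm$ is a bounded solution of $y''=\kappa_{\nu'}^2y$. It therefore vanishes if the channel is not open. If the channel is open, (7.6) and (7.7) show that it is asymptotic to a multiple of $e^{-\kappa_{\nu'}x}$ at $+\infty$ and to a multiple of $e^{\kappa_{\nu'}x}$ at $-\infty$. Again it vanishes. Hence

$$
\mathbf u_\pm=\mathbf e_\pm+\mathcal R\mathbf M\mathbf u_\pm. \tag{7.8}
$$

It follows that $(\mathcal I+\mathcal K)\mathbf Vw\mathbf u_\pm=\mathbf Vw\mathbf e_\pm$. Therefore $\mathcal F=(\mathcal I+\mathcal K)\mathcal Z$, where $\mathcal Zf=\sum_\pm\ell_\pm(wf)\mathbf Vw\mathbf u_\pm$.

For an integrable $f_\nu$, we have $(\mathcal Rf)_\nu=\ell_\mp(f)e^{\mp\kappa x}+o(1)$ as $x\to\pm\infty$. Comparing (7.7) with (7.8) gives

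$$
\ell_\pm(\mathbf M\mathbf u_\pm)=\Theta(\kappa)^{-2}-1,\qquad \ell_\mp(\mathbf M\mathbf u_\pm)=0 .
$$

So $\det(\mathcal I+\mathcal Z)=\Theta(\kappa)^{-4}$. By Lemma 2.2, the reversal multiplies $\widetilde E$ by $\Theta(\kappa)^{-4}e^{-8h/\kappa}$. It multiplies $\widetilde E_{\rm ex}$ by the same factor, which proves the claim.

Now reverse all the open channels with $|n|\le J$, and let $J\to\infty$. By (3.3), $\mathcal K$ converges in $\mathcal B_3$ to its boundary value from the left. The product $\widetilde E_{\rm ex}$ also converges to its boundary value from the left. In $\tau_2$, the terms with $|n|,|m|\le J$ already have their values from the left. The terms with $|n|,|m|>J$ contribute $O(J^{-1/2})$ by (4.4), and the mixed terms contribute $O(J^{-1/2})$ by (4.3).

Thus the two boundary values of $\Phi$ agree. By Morera's theorem, $\Phi$ is analytic on the Riemann sphere of the variable $\mu$, except possibly at $1$ and $e^{\pm i\alpha T}$.

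**Step 3. The exceptional points.** Fix $\lambda_0\in i\mathbb R$, and let $\lambda$ be near $\lambda_0$ with $\operatorname{Re}\lambda\ne0$. Let $S$ be the set of channels in which $\kappa_\nu(\lambda_0)=0$. It contains at most one channel for each $s$, and $|\kappa_\nu|=|2(\lambda-\lambda_0)|^{1/2}$ for $\nu\in S$.

Define $\mathcal K^\circ$ by replacing $e^{-\kappa_\nu|x-y|}$ with $e^{-\kappa_\nu|x-y|}-1$ in these channels. Then

$$
\mathcal K=\mathcal K^\circ+\sum_{\nu\in S}\kappa_\nu^{-1}\mathcal F_\nu,
$$

where the $\mathcal F_\nu$ are fixed operators of rank at most one. The modified kernels are bounded by $|x-y|$. So $\|\mathcal K^\circ\|_3$ and the corresponding traces $\tau_1^\circ,\tau_2^\circ$ remain bounded. By (4.5),

$$
E={\det}_*(\mathcal K^\circ,\mathcal K-\mathcal K^\circ)\,e^{\tau_1^\circ-\tau_2^\circ/2}. \tag{7.9}
$$

Lemma 2.2 now gives $|E|\le C\prod_{\nu\in S}|\kappa_\nu|^{-1}$.

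When $\lambda_0=0$, we need a stronger estimate. Decrease $a$ so that each $w^{-1}\mathbf v_j$ is square integrable. By Lemma 7.3(2),

$$
(\lambda+\partial_t-\mathcal L_\infty-\mathbf M)(\mathbf u_j+\lambda\mathbf v_j)=\lambda^2\mathbf v_j .
$$

So the functions $f_j=\mathbf Vw(\mathbf u_j+\lambda\mathbf v_j)+\lambda^2w^{-1}\mathbf v_j$ satisfy $\mathcal Rwf_j=\mathbf u_j+\lambda\mathbf v_j$, and hence

$$
(\mathcal I+\mathcal K)f_j=\lambda^2w^{-1}\mathbf v_j,\qquad 1\le j\le2d .
$$

The $f_j$ are independent at $\lambda=0$. For small $\lambda$, they therefore have uniformly bounded dual functionals $f_j^*$. Let $\mathcal J=\sum_jf_j^*(\cdot)f_j$, and define the finite-rank operator $\mathcal F(\delta,\epsilon)$ by

$$
\mathcal I+\mathcal K^\circ+\mathcal F(\delta,\epsilon)=\Big(\mathcal I+\mathcal K^\circ+\sum_{\nu\in S}\delta_\nu\mathcal F_\nu\Big)(\mathcal I-\mathcal J)+\sum_j\epsilon_jf_j^*(\cdot)\,w^{-1}\mathbf v_j .
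$$

This operator equals $\mathcal I+\mathcal K$ when $\delta_\nu=\kappa_\nu^{-1}$ and $\epsilon_j=\lambda^2$.

By Lemma 2.2, $\det_*(\mathcal K^\circ,\mathcal F(\delta,\epsilon))$ is affine in each variable, with coefficients that are bounded uniformly in $\lambda$. It vanishes whenever some $\epsilon_j=0$, because $f_j$ then lies in the kernel. It is thus divisible by $\prod_j\epsilon_j$, and (7.9) gives

$$
|E|\le C|\lambda|^{4d}\prod_{\nu\in S}|\kappa_\nu|^{-1}.
$$

We compare these bounds with $E_{\rm ex}$. Near $\lambda_0$, the tail of (7.5), including the exponential factor, converges uniformly to the exponential of a bounded function. Each remaining factor is continuous up to the axis from either side, and $|\Theta(0)|=1$. No factor vanishes unless $\lambda_0\in i\omega\mathbb Z$. At $\lambda_0=0$, exactly the $2d$ factors in the channels $(1,n_j)$ and $(2,-n_j)$ vanish, each to second order. This proves the last two assertions of the theorem for $E_{\rm ex}$. It also shows that, at every $\lambda_0\in i\mathbb R$,

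$$
|\Phi(\lambda)|\le C|\lambda-\lambda_0|^{-|S|/2}.
$$

**Step 4. Conclusion.** The singularity of $\Phi$ is removable when $|S|\le1$, and it is at most a simple pole when $|S|=2$. The latter case requires $\mu=e^{i\alpha T}=e^{-i\alpha T}$, so it occurs for at most one value of $\mu$. Thus $\Phi$ is a rational function of $\mu$ of degree at most one. It takes the value $1$ at both $0$ and $\infty$, so $\Phi\equiv1$. This proves (7.5).

Finally, for $\operatorname{Re}z>0$ and $\kappa=\sqrt{2\alpha\mp2iz}$,

$$
\log\frac{\kappa-\eta}{\kappa+\eta}=-\int_0^\infty e^{-zt}e^{\pm i(\eta^2/2-\alpha)t}\operatorname{erf}\big(\eta\sqrt{\pm it/2}\big)\frac{dt}t .
$$

Indeed, both sides vanish as $z\to+\infty$, and their derivatives agree because the Laplace transform of $e^{b^2t}\operatorname{erf}(b\sqrt t)$ is $bs^{-1/2}(s-b^2)^{-1}$. We apply Lemma 2.3 to

$$
f(t)=\frac{4e^{-\lambda t}}t\sum_j\operatorname{Re}\Big[e^{i(\eta_j^2/2-\alpha)t}\operatorname{erf}\big(\eta_j\sqrt{it/2}\big)\Big].
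$$

Here $f_0=4h/\sqrt\pi$, so that $2f_0\sqrt T=\beta$. By (7.3), the phase factors equal $1$ at $t=mT$. Hence (7.5) is equivalent to (1.3). ∎

We conclude with a consequence for perturbed breathers, such as those of the complex Ginzburg–Landau equation near the integrable limit. Radiation can make their tails decay slowly, so we assume closeness only in $L^1$.

**Corollary 7.4.** *Assume (7.3). Consider a family of systems (1.1) with $c=0$,*

$$
\mathbf B_\epsilon=\operatorname{diag}(b_\epsilon,\bar b_\epsilon),\qquad \operatorname{Re}b_\epsilon\ge0,\qquad \mathbf A_\epsilon=\operatorname{diag}(-i\alpha_\epsilon,i\bar\alpha_\epsilon),
$$

*and bounded, continuous, $T_\epsilon$-periodic potentials $\mathbf M_\epsilon$. Suppose that, as $\epsilon\to0$, we have $b_\epsilon\to i/2$, $\alpha_\epsilon\to\alpha$, $T_\epsilon\to T$ and*

$$
\int_{\mathbb R}\sup_s\|\mathbf M_\epsilon(sT_\epsilon,x)-\mathbf M(sT,x)\|\,dx\to0,
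$$

*where $\mathbf M$ is given by (7.4). Let $\delta>0$. For all small $\epsilon$, every Floquet multiplier with $|\mu|>e^{T_\epsilon\operatorname{Im}\alpha_\epsilon}$ lies within $\delta$ of one of the points $1$, $e^{i\alpha T}$, $e^{-i\alpha T}$.*

*Proof.* After rescaling time, we may take $T_\epsilon=T$. Define $\mathcal G_\epsilon$, $\mathbf V_\epsilon$ and $\mathcal K_\epsilon$ using the weight

$$
w_\epsilon=\big(w^2+\sup_t\|\mathbf M_\epsilon-\mathbf M\|\big)^{1/2}.
$$

Then $w_\epsilon\to w$ in $L^2$, and $\mathbf V_\epsilon=w_\epsilon^{-2}\mathbf M_\epsilon$ is uniformly bounded. Along a subsequence, $\mathbf V_\epsilon\to\mathbf V$ almost everywhere, and hence strongly.

Suppose that the assertion fails along a sequence of multipliers $e^{\lambda_\epsilon T}$, with $0\le\operatorname{Im}\lambda_\epsilon<\omega$. The identities (4.6) require only that the potential and the weight be bounded. So $\mathcal I+\mathcal K_\epsilon(\lambda_\epsilon)$ is not invertible.

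The channel kernels have the form (7.6) with $\operatorname{Re}\kappa_\nu>0$. Each channel block of $\mathcal G_\epsilon$ therefore has norm at most $C/|\kappa_\nu|$. This rules out $\operatorname{Re}\lambda_\epsilon\to\infty$. We may thus assume that $\lambda_\epsilon\to\lambda_0$, where $\operatorname{Re}\lambda_0\ge0$ and $\lambda_0$ is neither a threshold nor in $i\omega\mathbb Z$.

By dominated convergence, $\mathcal G_\epsilon(\lambda_\epsilon)$ converges in norm to the compact operator $\mathcal G(\lambda_0+0)$. Hence $\mathcal K_\epsilon(\lambda_\epsilon)\to\mathcal K(\lambda_0+0)$ in norm. By Theorem 7.1, $E(\lambda_0+0)\ne0$, so $\mathcal I+\mathcal K(\lambda_0+0)$ is invertible. This is a contradiction. ∎

The corollary locates the possible instabilities of such a family. It does not assert that perturbed breathers exist, and it does not determine whether the multipliers near the three exceptional points are stable.
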